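\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of selection consistency for the MM-test in spatial transcriptomics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MM-test of \citet{wang2026} screens for spatially variable genes by fitting a quasi-likelihood mixture to each gene with a limited number of majorization--minimization (MM) updates. Its main guarantee is selection consistency under a polynomial moment condition. Here, we give an elementary, self-contained proof of this guarantee. Each update moves all component means by one increasing scalar map, whose slope is a ratio of variances. The analysis of the algorithm therefore reduces to a recursion for one number, the range of the fitted means. The proof covers the whole stated range of thresholds and iteration counts, and it yields explicit exponents. We work with our own formalization of the signal condition and of the initial values, and we show that neither the signal level nor the initial radius can be relaxed by a power of the sample size.
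\end{abstract}

\section{Introduction}

A spatial transcriptomics experiment measures thousands of genes at thousands of tissue locations. Only the spatially variable genes, whose mean expression differs between the unknown tissue domains, help to recover those domains. To find them, \citet{wang2026} proposed the MM-test, a quasi-likelihood ratio evaluated after $T_n$ MM updates, with a dispersion parameter that is lowered when the gene shows spatial structure. Their Theorem~1 states that thresholding this statistic recovers exactly the relevant genes with high probability. A proof has to deal with three difficulties:
\begin{itemize}
\item The statistic is the output of a nonlinear iteration in $2K-1$ parameters, stopped before convergence.
\item The fitted mixture need not contain the true distribution, which has only finitely many moments.
\item The number of updates grows with $n$, and all of them reuse the same data.
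\end{itemize}

In the screening literature, the closest earlier result is that of \citet{wang2023}, who proved selection consistency for the parametric EM-test of \citet{li2009} using empirical process bounds and derivatives of the density up to order five. In the literature on mixtures, it is classical that the comparison of sample variance with model variance decides whether splitting a component raises the likelihood \citep{neyman1966,lindsay1983}. See also \citet{rose1990} and, for misspecified variances, \citet{serov2026}. For symmetric two-component Gaussian mixtures on the line, EM is the iteration of an increasing scalar map, a fact used by \citet{daskalakis2017} and \citet{wu2019}. The latter also study the escape of EM from a small random start. For general univariate Gaussian mixtures, \citet{balanov2026} identify the unstable eigenvalue of population EM at coincident means as a weighted variance, and derive the escape time of the linearized dynamics. Our argument draws on these ideas.

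Our main observation is that a scalar description is exact for any number of components, any weights and any variance function. At each step, all $K$ means are updated by the same function $g$, and the usual formula for the derivative of an exponentially tilted mean gives
\[
g'(\mu)=\frac{\text{variance of a reweighted sample}}{\text{working variance at }\mu}.
\]
Near the homogeneous fit the reweighting is almost uniform. The range of the fitted means is then multiplied at each step by almost the same number $\lambda$, the ratio of the sample variance to the working variance. We need no Jacobian or multivariate expansion of the update, and the mixing proportions are controlled by one geometric series. Randomness enters only through Markov's and Bernstein's inequalities, applied to the raw data, so no concentration along the iterates is required.

We note one limitation. \citet{wang2026} describe their conditions in words and defer the formal versions and the proof to appendices, which were not part of the version available to us. Their main text does not specify the initial values. We therefore could not compare our hypotheses or our argument with those appendices line by line. We know of no other proof.

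Section~\ref{sec:setup} defines the test. Section~\ref{sec:theory} states our conditions, relates them to the published description, and gives the consistency theorem (Theorem~\ref{thm:main}) and the sharpness of its hypotheses (Theorem~\ref{thm:sharp}). The proofs are in Appendices~\ref{app:main} and~\ref{app:sharp}.

\section{Model setup and the MM-test statistic}\label{sec:setup}

\subsection{Model setup}

The model and the statistic are those of \citet{wang2026}. We observe independent vectors $(x_{i1},\dots,x_{ip})$, $1\le i\le n$, with fixed but unknown labels in $K\ge2$ clusters of proportions $\alpha_1,\dots,\alpha_K$. Let $S_0$ be the set of features whose mean is the same in all clusters, let $S_1$ be its complement, and let $s=\#S_1$. Features may be dependent. When discussing one feature, we omit the index $j$ and write $\mu_k$ and $\tau_k$ for its mean and variance in cluster $k$. Its pooled mean and variance are
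\[
\mu_0=\sum_k\alpha_k\mu_k,\qquad
\tau_0=\sum_k\alpha_k\tau_k+\sum_k\alpha_k(\mu_k-\mu_0)^2=\frac1n\sum_i\Ex x_i^2-\mu_0^2 .
\]

The variance function is $V(\mu;\phi)=V_1(\mu)+\phi V_2(\mu)$, where $V_1\ge0$ and $V_2>0$ are twice continuously differentiable on an open interval $J$. The data lie in the closure of $J$; for counts, $J=(0,\infty)$. The cluster means lie in a fixed compact set $\Theta\subset J$, which we may take to be an interval. The model further has $\tau_k=V(\mu_k;\phi_k)$ with $\phi_k$ in a compact set $\Phi\subset(0,\infty)$, although the proof of Theorem~\ref{thm:main} does not use this.

\subsection{Working dispersion}

A fixed distance matrix assigns to each location $i$ a neighborhood $\mathfrak N(i)$ of size $r=r_n=n^\beta$, where $0<\beta<1$. Rounding $r$ affects only constants. Let $\bar x$ and $\hat\tau_0=n^{-1}\sum_i(x_i-\bar x)^2$ be the sample mean and variance, and let $\hat\mu_i$ be the sample mean over $\mathfrak N(i)$. For a constant $m_\phi>0$, the working dispersion is
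\[
\hat\phi=\max\left\{\frac{\hat\tau_0-V_1(\bar x)-\sqrt r\,\hat B}{V_2(\bar x)},\ m_\phi\right\},
\qquad \hat B=\frac1n\sum_i(\hat\mu_i-\bar x)^2 .
\]
Equivalently, the sample variance exceeds the working variance by
\begin{equation}\label{eq:excess}
\hat\Gamma:=\hat\tau_0-V(\bar x;\hat\phi)=\min\bigl\{\sqrt r\,\hat B,\ \hat\tau_0-V(\bar x;m_\phi)\bigr\}.
\end{equation}
The population counterpart of this quantity is
\begin{equation}\label{eq:Gamma}
\Gamma=\min\bigl\{\sqrt r\,B,\ \tau_0-V(\mu_0;m_\phi)\bigr\},
\qquad B=\frac1n\sum_i(\Ex\hat\mu_i-\mu_0)^2 .
\end{equation}

\subsection{MM-test statistic}

Write $V(\mu)=V(\mu;\hat\phi)$. The quasi-density \citep{wedderburn1974} of observation $i$ is
\[
f_i(\mu)=\exp\left\{\int_{x_i}^{\mu}\frac{x_i-u}{V(u)}\,du\right\},\qquad \mu\in J,
\]
where the integral is assumed finite. Given proportions $\alpha_k^{(t)}>0$ and means $\mu_k^{(t)}\in J$, put $\varphi_i^{(t)}=\sum_k\alpha_k^{(t)}f_i(\mu_k^{(t)})$. One MM update is
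\begin{equation}\label{eq:update}
w_{ki}=\frac{\alpha_k^{(t)}f_i(\mu_k^{(t)})}{\varphi_i^{(t)}},\qquad
\alpha_k^{(t+1)}=\frac1n\sum_iw_{ki},\qquad
\mu_k^{(t+1)}=\frac{\sum_iw_{ki}x_i}{\sum_iw_{ki}} .
\end{equation}
The statistic after $t$ updates and the selected set are
\[
\MM^{(t)}=2\sum_i\log\frac{\varphi_i^{(t)}}{f_i(\bar x)},\qquad
\hat S_1(t_n)=\bigl\{j:\MM_j^{(T_n)}\ge t_n\bigr\}.
\]
If $\bar x\in J$, the iterates stay in $J$ because all $w_{ki}$ are positive. If $\bar x\notin J$, as for a gene with only zero counts, we set the statistic to zero.

We measure the iterates by their range and their radius,
\[
\Delta_t=\max_k\mu_k^{(t)}-\min_k\mu_k^{(t)},\qquad d_t=\max_k|\mu_k^{(t)}-\bar x| .
\]
Fix any sequence $1\le a_n=n^{o(1)}$. We call the initial values, which may depend on the data, \emph{admissible} if
\begin{equation}\label{eq:start}
\min_k\alpha_k^{(0)}\ge a_n^{-1},\qquad
\Delta_0\ge e^{-(\log n)^{3/2}},\qquad
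d_0\le\delta_n:=a_nn^{-1/2}r^{-1}.
\end{equation}
An example, for large $n$ and $a_n=\log n$, is $\alpha_k^{(0)}=1/K$ and $\mu_k^{(0)}=\bar x+n^{-3/2}U_k$, where the $U_k$ are fixed and not all equal. If the $U_k$ are instead independent uniform or normal variables, \eqref{eq:start} fails with probability smaller than every power of $1/n$.

\section{Theoretical properties of the MM-test}\label{sec:theory}

Throughout, $n$ is sufficiently large. The letter $C$ and the symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ involve positive constants that do not depend on $n$, the feature, the data or the iteration. We use two conditions.

\begin{condition}\label{c:moment}
$(\Ex|x_{ij}|^q)^{1/q}\le M_q$ for all $i$ and $j$.
\end{condition}

\begin{condition}\label{c:signal}
For some $0\le\vartheta<1/2$, every feature in $S_1$ has $\Gamma\gtrsim r^{-\vartheta}$.
\end{condition}

Condition~\ref{c:moment} is the moment condition of \citet{wang2026}. Their second condition concerns spatial information and between-cluster differences, and asks that local means differ from $\mu_0$ by at least $r^{-\vartheta}$ on average. Whether absolute or squared differences are averaged, this gives $B\ge r^{-2\vartheta}$, and hence $\sqrt r\,B\ge r^{-\vartheta}$.

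The other term in \eqref{eq:Gamma} ensures that the floor $m_\phi$ does not erase the signal. Let $\phi_*=\min\Phi$. If $V(\cdot\,;\phi_*)$ is convex, as in the quasi-Poisson and quasi-negative binomial models, Jensen's inequality gives
\[
\tau_0-V(\mu_0;m_\phi)\ge(\phi_*-m_\phi)V_2(\mu_0)+\sum_k\alpha_k(\mu_k-\mu_0)^2 .
\]
This part of Condition~\ref{c:signal} is then automatic when $m_\phi<\phi_*$. When $m_\phi=\phi_*$, it holds if the between-cluster variance is $\gtrsim r^{-\vartheta}$.

\begin{theorem}\label{thm:main}
Suppose that Conditions~\ref{c:moment}--\ref{c:signal} hold and that the initial values are admissible. Fix $0<\varpi<1/2-\vartheta$ and $-1+3\vartheta<\kappa<5/2$. If $r_n^{\vartheta}(\log n)^2<T_n<r_n^{1/2-\varpi}\log n$ and $t_n=r_n^{-\kappa}$, then
\[
\pr\bigl(S_1\ne\hat S_1(t_n)\bigr)\lesssim(p-s)\,r_n^{-c_1q+\beta^{-1}}+s\,r_n^{-c_2q+\beta^{-1}},
\]
where
\[
c_1=\frac14,\qquad c_2=\min\left\{\frac14,\ \frac{\kappa+1-3\vartheta}{2}\right\}.
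\]
If the initial values of all features are admissible only with probability $1-o(1)$, the bound holds with an additional $o(1)$.
\end{theorem}

This is the conclusion of Theorem~1 of \citet{wang2026}, for the same ranges of $T_n$ and $\kappa$, with explicit $c_1$ and $c_2$. In particular, selection is consistent when $p\lesssim n^\omega$ and $\omega+1<q\beta c_2$.

The ranges have a direct explanation. For an irrelevant feature, $\lambda-1$ is at most $r^{-1/2}$ up to logarithms, so $T_n$ updates cannot double the range of the means. For a relevant feature, $\lambda-1\gtrsim r^{-\vartheta}$, so the means separate within $r^{\vartheta}(\log n)^2$ updates. The statistic is large at that moment, and it never decreases afterwards. Appendix~\ref{app:main} gives the complete proof.

Some restriction on the initial values is unavoidable, since $\Delta_0=0$ gives $\MM^{(t)}=0$ for all $t\ge1$. The next result shows that the exponents in Condition~\ref{c:signal} and in $\delta_n$ are forced by the conclusion of Theorem~\ref{thm:main}. It is not used in the proof of that theorem.

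\begin{theorem}\label{thm:sharp}
\textup{(i)} Suppose that Condition~\ref{c:moment} holds with $q>4/\beta$ and that the initial values are admissible. Take $\kappa=2$ and $T_n=\lfloor r^\vartheta(\log n)^2\rfloor+1$. A feature with $\Gamma\le r^{-\vartheta'}$, where $0\le\vartheta<\vartheta'<1/2$, is discarded with probability tending to one.

\textup{(ii)} Let the $x_i$ be independent $N(0,1)$ variables, and let $V(\mu;\phi)=\phi$, $m_\phi<1$ and $K=2$. Start from equal proportions and means $\bar x\pm n^{-1/2}r^{\gamma-1}$, where $0<\gamma\le1/2$. For every $\kappa>5/2-2\gamma$ and every $T_n$, this irrelevant feature is selected with probability at least $1/12-o(1)$.
\end{theorem}

\section{Discussion}

The proof shows that, near the homogeneous fit, the MM updates amplify a single statistic, the excess variance $\hat\Gamma$. The distribution of a gene matters only through $\Gamma$, the set $\Theta$ and the moment bound. Thus the variance function may be misspecified, and an irrelevant gene may have different variances in different domains. The same proof also allows $\kappa$ to be any number in $(3\vartheta-\beta^{-1},5/2)$, with any $c_2\in(0,1/4]$ such that $2c_2<\kappa+\beta^{-1}-3\vartheta$. We have not considered the clustering and false discovery rate theorems of \citet{wang2026}, which rest on further conditions.

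\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a feature satisfying Condition~\ref{c:moment} and a constant $c\in(0,1/4]$ with $cq>\beta^{-1}$. Put $L=r^c$ and $\rho=r^{-1/2}(\log n)^2$.

\subsection{Concentration}

We use Bernstein's inequality \citep[Chapter~2]{boucheron2013}: the average of $N$ independent centered variables, each bounded in absolute value by $b$ and of variance at most $v$, exceeds $u$ in absolute value with probability at most $2\exp\{-Nu^2/(2v+2bu/3)\}$.

\begin{lemma}\label{lem:event}
There is an event $\cE$ with $\pr(\cE^c)\lesssim nL^{-q}=r^{-cq+\beta^{-1}}$ on which
\[
\max_i|x_i|\le L,\qquad |\bar x-\mu_0|+|\hat\tau_0-\tau_0|+|\hat B^{1/2}-B^{1/2}|\lesssim\rho .
\]
\end{lemma}

\begin{proof}
Note that $q>4$ and $L^{-q}\le n^{-1}$. Let $z_i=x_i\mathbf 1\{|x_i|\le L\}$. By Markov's inequality, $z_i=x_i$ for all $i$ outside an event of probability $O(nL^{-q})$. For $\nu\in\{1,2\}$, the Cauchy--Schwarz inequality gives $|\Ex z_i^\nu-\Ex x_i^\nu|\lesssim L^{-q/2}\le\rho$. The $z_i^\nu$ have bounded variances and satisfy $|z_i^\nu|\le\sqrt r$. By Bernstein's inequality, their average over a fixed set of at least $r$ indices is within $\rho$ of its mean, except with probability at most $2e^{-(\log n)^2/2}$.

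Apply this to the $n$ local means, the global mean and the global second moment. The total failure probability is $O(nL^{-q})$. The bounds for $\bar x$ and $\hat\tau_0$ follow directly, and the bound for $\hat B^{1/2}$ follows from the triangle inequality in $\mathbb R^n$.
\end{proof}

From now on we argue deterministically on $\cE$. There, $\bar x$ is within $o(1)$ of $\Theta$, $n^{-1}\sum_ix_i^2\lesssim1$ and $m_\phi\le\hat\phi\lesssim1$. Hence $V$, $1/V$, $V'$ and $V''$ are bounded on a fixed neighborhood of $\Theta$, and
\begin{equation}\label{eq:lambda}
\lambda:=\frac{\hat\tau_0}{V(\bar x)}=1+\frac{\hat\Gamma}{V(\bar x)}
\end{equation}
is bounded. Lemma~\ref{lem:event} also gives $B/2-C\rho^2\le\hat B\le2B+C\rho^2$. Put $\eps_0=\sqrt r\rho^2=r^{-1/2}(\log n)^4$, so that $\rho\le\eps_0$. Comparing \eqref{eq:excess} with \eqref{eq:Gamma}, we get
\begin{equation}\label{eq:compare}
\hat\Gamma\le2\max\{\Gamma,0\}+C\eps_0,\qquad\text{and}\qquad
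\hat\Gamma\ge\Gamma/2-C\eps_0\ \text{ if }\Gamma\ge0 .
\end{equation}

\subsection{One update}

In this subsection, $\alpha_k,\mu_k,\varphi_i,\Delta,d$ and $\MM$ refer to the current iterate, and a superscript $+$ marks the next one. We first recall the ascent property \citep{dempster1977}. By Jensen's inequality and \eqref{eq:update},
\begin{equation}\label{eq:ascent}
\begin{split}
\frac{\MM^+-\MM}{2}&\ge\sum_{i,k}w_{ki}\log\frac{\alpha_k^+f_i(\mu_k^+)}{\alpha_kf_i(\mu_k)}\\
&=n\sum_k\alpha_k^+\log\frac{\alpha_k^+}{\alpha_k}+n\sum_k\alpha_k^+\int_{\mu_k}^{\mu_k^+}\frac{\mu_k^+-u}{V(u)}\,du\ \ge\ 0 .
\end{split}
\end{equation}
Call an iterate \emph{centered} if $\sum_k\alpha_k\mu_k=\bar x$. Since $\sum_kw_{ki}=1$, every iterate with $t\ge1$ is centered. We always have $\Delta\le2d$, and centered iterates also satisfy $d\le\Delta$.

\begin{lemma}\label{lem:step}
On $\cE$, if $Ld\le1$, then
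\begin{itemize}
\item[\textup{(a)}] $\log(\alpha_k^+/\alpha_k)=O(Ld)$ for every $k$;
\item[\textup{(b)}] $\Delta^+=\{\lambda+O(Ld)\}\,\Delta$;
\item[\textup{(c)}] for a centered iterate, $\displaystyle\MM=\frac{n\{\lambda-1+O(Ld)\}}{V(\bar x)}\sum_k\alpha_k(\mu_k-\bar x)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
On $I=[\bar x-d,\bar x+d]$ we have $(\log f_i)'(\mu)=(x_i-\mu)/V(\mu)=O(L)$. Therefore
\begin{equation}\label{eq:ratio}
\text{any two numbers in the interval }f_i(I)\text{ have ratio }e^{O(Ld)} .
\end{equation}
This interval contains $\varphi_i$. Since $\alpha_k^+/\alpha_k=n^{-1}\sum_if_i(\mu_k)/\varphi_i$, part (a) follows.

For (b), hold the $\varphi_i$ fixed and define
\[
\pi_i(\mu)=\frac{f_i(\mu)/\varphi_i}{\sum_\ell f_\ell(\mu)/\varphi_\ell},\qquad g(\mu)=\sum_i\pi_i(\mu)x_i .
\]
The proportion $\alpha_k$ cancels in the last formula of \eqref{eq:update}, so $\mu_k^+=g(\mu_k)$ for every $k$. Differentiation gives $\pi_i'=\pi_i(x_i-g)/V$, and so
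\[
g'(\mu)=\frac{\sum_i\pi_i(\mu)\{x_i-g(\mu)\}^2}{V(\mu)}
=\frac{\sum_{i,\ell}\pi_i(\mu)\pi_\ell(\mu)(x_i-x_\ell)^2}{2V(\mu)} .
\]
On $I$ we have $\pi_i=n^{-1}e^{O(Ld)}$ by \eqref{eq:ratio}, and $V=V(\bar x)e^{O(d)}$. Hence $g'=\lambda e^{O(Ld)}$ on $I$. As $g$ is nondecreasing, $\Delta^+=g(\max_k\mu_k)-g(\min_k\mu_k)$, and (b) follows.

For (c), apply the mean value theorem to the logarithm and Taylor's theorem to $f_i$. The linear term vanishes by centering, so for some $\psi_i\in f_i(I)$ and $\zeta_{ik}\in I$,
\[
2\log\frac{\varphi_i}{f_i(\bar x)}=\frac{2\{\varphi_i-f_i(\bar x)\}}{\psi_i}
=\sum_k\alpha_k(\mu_k-\bar x)^2\,\frac{f_i''(\zeta_{ik})}{\psi_i}.
\]
The function
\[
H_i(\mu):=\frac{f_i''(\mu)}{f_i(\mu)}=\frac{(x_i-\mu)^2-V(\mu)-(x_i-\mu)V'(\mu)}{V(\mu)^2}
\]
is a quadratic in $x_i$ whose coefficients are bounded and Lipschitz in $\mu\in I$. With \eqref{eq:ratio}, this gives $f_i''(\zeta_{ik})/\psi_i=H_i(\bar x)+O\{Ld(1+x_i^2)\}$. Now sum over $i$, using $\sum_iH_i(\bar x)=n(\lambda-1)/V(\bar x)$ and $\sum_ix_i^2\lesssim n$.
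\end{proof}

\subsection{Iterating the update}

\begin{lemma}\label{lem:iterate}
Let $\eps=\eps_n\in[r^{-1/2},1]$ and $T=T_n\ge1$ be deterministic. On $\cE$, for admissible initial values:
\begin{itemize}
\item[\textup{(i)}] if $\lambda\le1+\eps$ and $\eps T\to0$, then $\MM^{(T)}\le Ca_n^2r^{-2}\eps$;
\item[\textup{(ii)}] if $\lambda\ge1+\eps$ and $\eps T\gtrsim(\log n)^2$, then $\MM^{(T)}\gtrsim n\eps^3/(a_nL^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:start}, $\Delta_0\le2\delta_n$ and $L\delta_n=o(\eps)$.

(i) Whenever $d_t\le4\delta_n$, the error terms in Lemma~\ref{lem:step} are at most $\eps$, so $\Delta_{t+1}\le(1+2\eps)\Delta_t$. By induction, $d_t\le\Delta_t\le2\delta_ne^{2\eps t}\le4\delta_n$ for $1\le t\le T$. Lemma~\ref{lem:step}(c) now gives $\MM^{(T)}\le Cn\delta_n^2\eps=Ca_n^2r^{-2}\eps$.

(ii) Put $h=\eta\eps/L$. Choose the constant $\eta\in(0,1]$ so small that the error terms in Lemma~\ref{lem:step} are at most $\eps/2$ in absolute value when $d\le h$. Then
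\begin{equation}\label{eq:growth}
(1+\eps/2)\Delta_t\le\Delta_{t+1}\le C\Delta_t\qquad\text{whenever }d_t\le h .
\end{equation}
By \eqref{eq:start}, $\Delta_0(1+\eps/2)^T\to\infty$, so $d_t\le h$ cannot hold for all $t\le T$. Let $m+1\le T$ be the first time it fails. Both $d_0\le\delta_n$ and $d_1\le\Delta_1\le C\Delta_0$ are $o(h)$, so $m\ge1$ and iterate $m$ is centered.

The means are separated at time $m$, because $h<d_{m+1}\le\Delta_{m+1}\le C\Delta_m\le2Cd_m$. Moreover, by \eqref{eq:growth} and $\Delta_m\le2h$,
\[
\sum_{t<m}Ld_t\le L\delta_n+L\Delta_m\sum_{u\ge1}(1+\eps/2)^{-u}\le L\delta_n+4\eta\lesssim1 .
\]
Thus $\min_k\alpha_k^{(m)}\gtrsim a_n^{-1}$ by Lemma~\ref{lem:step}(a). Finally, \eqref{eq:ascent} and Lemma~\ref{lem:step}(c) give
\[
\MM^{(T)}\ge\MM^{(m)}\gtrsim n\eps\,d_m^2\min_k\alpha_k^{(m)}\gtrsim\frac{n\eps^3}{a_nL^2}.\qedhere
\]
\end{proof}

\subsection{Conclusion}

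Take $c=c_1$ for a feature in $S_0$ and $c=c_2$ for a feature in $S_1$. By the union bound, it suffices to show that the feature has admissible initial values and is misclassified with probability $O(r^{-cq+\beta^{-1}})$. This is trivial if $cq\le\beta^{-1}$. Otherwise Lemma~\ref{lem:event} applies, and we check that the decision is correct on $\cE$.

For a feature in $S_0$, we have $B=0$ and so $\Gamma\le0$. By \eqref{eq:lambda} and \eqref{eq:compare}, $\lambda\le1+C\eps_0$. Since $\eps_0T_n\le r^{-\varpi}(\log n)^5\to0$ and $\kappa<5/2$, Lemma~\ref{lem:iterate}(i) gives
\[
\MM^{(T_n)}\le Ca_n^2r^{-5/2}(\log n)^4<t_n .
\]

For a feature in $S_1$, we have $\eps_0=o(r^{-\vartheta})$, so Condition~\ref{c:signal}, \eqref{eq:lambda} and \eqref{eq:compare} give $\lambda\ge1+\eps$ with $\eps$ a small constant multiple of $r^{-\vartheta}$. Then $\eps T_n\gtrsim(\log n)^2$. Since $2c_2\le\kappa+1-3\vartheta$, Lemma~\ref{lem:iterate}(ii) gives
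\[
\MM^{(T_n)}\gtrsim\frac{n\,r^{-3\vartheta-2c_2}}{a_n}\ge\frac{n^{1-\beta}}{a_n}\,t_n .
\]
As $n^{1-\beta}/a_n\to\infty$, the feature is selected. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Use the event $\cE$ with $c=1/4$; in (ii), take any $q>4/\beta$. In both parts $\pr(\cE)\to1$.

(i) On $\cE$, \eqref{eq:compare} gives $\lambda\le1+Cr^{-\vartheta'}$. Since $r^{-\vartheta'}T_n\to0$, Lemma~\ref{lem:iterate}(i) yields $\MM^{(T_n)}\le Ca_n^2r^{-2-\vartheta'}<t_n$.

(ii) Here $\hat B$ is a nonnegative combination of independent $\chi_1^2$ variables, so $\Ex\hat B^2\le3(\Ex\hat B)^2$. Its mean is $r^{-1}-n^{-1}$. The Paley--Zygmund inequality states that $\pr(Z\ge\Ex Z/2)\ge(\Ex Z)^2/(4\Ex Z^2)$ for a nonzero, square-integrable $Z\ge0$. Hence $\hat B\gtrsim r^{-1}$ with probability at least $1/12$. On the intersection of this event with $\cE$, \eqref{eq:excess} and $m_\phi<1$ give $\lambda-1\gtrsim r^{-1/2}$. The initial values are centered and $Ld_0=o(r^{-1/2})$. By \eqref{eq:ascent} and Lemma~\ref{lem:step}(c),
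\[
\MM^{(T_n)}\ge\MM^{(0)}\gtrsim nd_0^2r^{-1/2}=r^{2\gamma-5/2},
\]
and $t_n=o(r^{2\gamma-5/2})$. \qed

\end{document}
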